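# The worst-case price of noise in optimization over discrete codomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an algorithm hits the optimum of every function in a family of integer-valued functions within $r$ evaluations. We ask how many evaluations the best algorithm needs to hit the optimum, for the worst such family, under additive unbiased noise of variance $\sigma^2$.

We answer this up to absolute constant factors, for all $\sigma\ge1$, all failure probabilities $\delta\le1/8$, all domain sizes, and the codomains $\mathbb Z$ and $\{0,\dots,M\}$ with $M\ge2$. The noise may be Gaussian, independent with finite variance, or merely uncorrelated.

For short runs, resampling is not optimal. With fixed $\delta$ and unrestricted domain and codomain, the answer for $r\le\log_{3/2}\ln\sigma$ is $\Theta(\sigma^{2-2(2/3)^{r-1}})$, whereas resampling costs at least order $\sigma^2$.

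For runs of length at least a constant times $\log(\sigma/\delta)$, the answer is $\Theta(\sigma^2r\ln(r/\delta))$ under Gaussian or independent noise and $\Theta(\sigma^2r^2/\delta)$ under uncorrelated noise, unless exhaustive search is cheaper.

## 1 Introduction

### 1.1 State of the Art

Akimoto, Astete-Morales and Teytaud [1] showed how to run any optimizer of integer-valued functions in the presence of noise: evaluate each point repeatedly, average, and round. For $\sigma\ge 1$, a first hitting time $r$ becomes $O(\sigma^2r\ln(r/\delta))$ under Gaussian noise and $O(\sigma^2r^2/\delta)$ under noise of finite variance. Their only lower bound is the noise-free runtime. They observe that the quadratic bound is wasteful on needle-in-the-haystack, and ask whether it is ever nearly optimal.

For independent noise it is not. The median-of-means estimator (see [10]) restores the logarithmic bound, and Doerr and Sutton [5] obtain a logarithmic overhead with plain medians under a concentration assumption. The argument behind the quadratic bound, however, needs only uncorrelated noise.

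All these methods determine every fitness value along the run. The first hitting time does not require this. An algorithm may keep several candidate values, follow each of them, and hit the optimum without ever learning which candidate was right. This raises the question studied here:

> *Among all families with noise-free first hitting time $r$, how large can the first hitting time of the best noisy algorithm be?*

The closest lower bounds concern other tasks. Feige, Raghavan, Peleg and Upfal [7] proved that computing the parity of $r$ noisy bits takes $\Theta(r\log r)$ queries. Their algorithms must return a single answer. Hanneke and Wang [8] characterized the classes of bounded real functions that can be optimized under arbitrary noise. Brukhim, Pacchiano, Dudík and Schapire [4] showed that, for real-valued functions, one noise-free query can be worth infinitely many noisy ones. They list the general relation between noise variance and query complexity as open. For integer codomains, we know of no earlier tight worst-case bound on the first hitting time.

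Several of our tools are borrowed. Keeping several candidates is list decoding [6], and trading measurements against enumeration is common in side-channel analysis [12]. Fitness values that point to the optimum are used in [2, 4], and trees with noisy pointers in [3]. We use the change-of-measure method for adaptive sampling [9] and the extraction property of random functions [11]. That Chebyshev's inequality cannot be improved for uncorrelated variables is folklore.

### 1.2 Framework

#### 1.2.1 Formalization of the problems

Fix $r\in\mathbb N$, $S\in\mathbb N\cup\{\infty\}$, $M\in\{2,3,\dots,\infty\}$, $\sigma\ge1$ and $0<\delta\le1/8$. Write $\ell=\ln(1/\delta)$.

Let $D$ be a countable domain with at most $S$ points. Let $G$ be a family of functions on $D$, each attaining its maximum, with values in $\{0,\dots,M\}$, or in $\mathbb Z$ if $M=\infty$. As in [1], an optimizer Opt maps any finite history of points and integer values to the next point. We call $G$ *admissible* if some deterministic Opt evaluates a maximizer of every $g\in G$ within $r$ noise-free evaluations.

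#### 1.2.2 Formalization of the noise

The $i$-th evaluation of $x$ returns $g(x)+\xi_{x,i}$. The variables $\xi_{x,i}$ have mean zero and variance at most $\sigma^2$, and the array $\xi$ is independent of the algorithm's own randomness. We consider three classes of noise and attach a function $s$ to each. Up to a constant and rounding, $s(d,\varepsilon)$ evaluations locate a value in an interval of length $d$ with risk $\varepsilon$.

| Class | Assumption on the $\xi_{x,i}$ | $s(d,\varepsilon)$ |
|---|---|---|
| Gaussian | i.i.d. $\mathcal N(0,\sigma^2)$ | $\sigma^2\ln(1/\varepsilon)/d^2$ |
| independent | mutually independent | $\ln(1/\varepsilon)/\ln(1+d^2/\sigma^2)$ |
| uncorrelated | pairwise uncorrelated | $\sigma^2/(\varepsilon d^2)$ |

Fix a class. The *noisy runtime* of $G$ is the least $T$ such that some randomized algorithm evaluates a maximizer within $T$ evaluations, with probability at least $1-\delta$, for every $g\in G$ and every noise in the class. The algorithm may depend on $G$ and on all the parameters. Let $T^*$ be the supremum of the noisy runtime over all admissible families.

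### 1.3 Outline of the paper

Section 2 states the formula for $T^*$ and proves the upper bound, using an algorithm that branches over lists of fitness values. Section 3 proves the matching lower bound against all algorithms. Section 4 derives the explicit rates given in the abstract and discusses their scope. Section 5 concludes. Throughout, $c$ and $C$ are positive absolute constants, which we do not optimize.

## 2 Analysis of the worst-case runtime

Suppose that finishing the run from a given history costs $t$ evaluations. One step earlier, we may spend about $s(d,\delta)$ evaluations to reduce the current fitness value to $d$ candidates, and then pay $t$ for each. Alternatively, we may try $M$ values blindly. This suggests the following definitions.

Let $d(t)$ be the unique positive solution of $t\,d=s(d,\delta)$. Put

$$t_1=1,\qquad d_j=d(t_j),\qquad t_{j+1}=t_j\min\{M,d_j\},$$

$$V=s(1,\delta),\qquad h=\min\{j:t_j\ge V/512\},\qquad q=\min\{r,h\},\qquad m=r-q.$$

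Thus $V$ is the cost of determining one value exactly, and $h$ is roughly the number of steps for which branching is cheaper than that. In all three classes $V\ge\sigma^2\ell>2$.

**Theorem 2.1.** *For each of the three noise classes and all parameters as in Section 1.2,*

$$c\,\Phi\le T^*\le C\,\Phi,\qquad\text{where}\qquad \Phi=\min\bigl\{S,\ t_r+m\,s(1,\delta/m)\bigr\}.$$

*The summand $m\,s(1,\delta/m)$ is read as $0$ when $m=0$. The lower bound holds for a single noise law, which depends neither on the objective function nor on the algorithm.*

### 2.1 Preliminary estimates

The function $s$ is decreasing in $d$. For $a\ge1$ and $\varepsilon\le1/8$ it satisfies

$$s(d/a,\varepsilon)\le a^2s(d,\varepsilon),\qquad s(d,\varepsilon/a)\le a\,s(d,\varepsilon).\tag{1}$$

In the independent case, the first inequality follows from the concavity of the logarithm.

**Lemma 2.2.** *The sequence $(t_j)$ is nondecreasing and bounded by $V$, and $(d_j)$ is nonincreasing. Moreover $h\le\log_2V$, $\;t_q\le t_r\le512\,t_q$, and*

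$$d_j\ge8\cdot2^{(h-1-j)/3}\qquad\text{for }j<h.\tag{2}$$

*Proof.* The function $d(t)$ is decreasing. For $t\le V$ put $a=(V/t)^{1/3}$. By (1), $s(a,\delta)\ge V/a^2=ta$, so

$$d(t)\ge(V/t)^{1/3}\ge1,\qquad t\,d(t)=s(d(t),\delta)\le V.$$

This gives the first sentence. If $t_j<V/512$, then $d_j>8$ and $t_{j+1}\ge2t_j$. Hence $h\le\log_2V$, and $t_j<2^{-(h-1-j)}V/512$ for $j<h$, which gives (2). Finally, if $r>h$ then $t_r\le V\le512\,t_h$. ∎

**Lemma 2.3.** *Let $d>0$ and $\varepsilon\le1/8$. For some $n\le384\,s(d,\varepsilon)+1$, the first $n$ evaluations of $x$ give an estimate of $g(x)$ whose error is less than $d/2$ with probability at least $1-\varepsilon$.*

*Proof.* Write $s=s(d,\varepsilon)$ and $u=d^2/\sigma^2$. For Gaussian noise, the mean of $n=\lceil16s\rceil$ evaluations fails with probability at most $2e^{-nu/8}\le\varepsilon$. For uncorrelated noise, the mean of $\lceil4s\rceil$ evaluations works by Chebyshev's inequality.

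For independent noise, take the median of the means of $k$ blocks of size $b=\lceil64/u\rceil$. Each block fails with probability at most $4/(bu)$. The median therefore fails with probability at most

$$2^k\bigl(4/(bu)\bigr)^{k/2}=\bigl(16/(bu)\bigr)^{k/2}.$$

If $u\ge64$, then $b=1$ and this is at most $(1+u)^{-k/8}$, so $k=\lceil8s\rceil$ suffices. If $u<64$, it is at most $2^{-k}$. Taking $k=\lceil\log_2(1/\varepsilon)\rceil$ then gives $bk\le(128/u)\cdot3\ln(1/\varepsilon)\le384s$. ∎

### 2.2 Runtime analysis with lists

We define a recursive procedure $\mathrm{Explore}(j,w)$. Here $w$ is a history with guessed fitness values, and $j$ is the number of evaluations that Opt has left. Let $x=\mathrm{Opt}(w)$.

If $j=1$, the procedure evaluates $x$ once and returns. Otherwise it builds a list of integers by one of the following rules. It then calls $\mathrm{Explore}(j-1,(w,x,y))$ for each $y$ in the list.

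- **Rounding**, if $j>q$. Apply Lemma 2.3 at $x$ with $d=1$ and $\varepsilon=\delta/(2m)$. List the integers at distance less than $1/2$ from the estimate.
- **Branching**, if $j\le q$ and $d_{j-1}<M$. Apply Lemma 2.3 at $x$ with $d=d_{j-1}/8$ and $\varepsilon=2^{-(q-j+2)}\delta$. List the integers at distance less than $d/2$ from the estimate.
- **Enumeration**, if $j\le q$ and $d_{j-1}\ge M$. Evaluate $x$ once and list $0,\dots,M-1$.

Evaluations are stored, and an estimate always uses the first $n$ evaluations ever made at its point. The algorithm List-Opt is $\mathrm{Explore}(r,\emptyset)$.

**Theorem 2.4.** *List-Opt makes at most $C\,(t_r+m\,s(1,\delta/m))$ evaluations. If Opt hits a maximizer of $g$ within $r$ noise-free evaluations, then List-Opt hits one with probability at least $1-\delta$.*

*Proof.* Consider the noise-free run up to its first maximizer. The estimates attached to its histories use fixed entries of the array $\xi$, whatever happens in other branches. Their risks sum to at most $\delta/2+\delta/2$.

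Suppose that all these estimates succeed. Then every rounding or branching list along this run contains the true value. So does every enumeration list before the hit, because a point that is not a maximizer has value at most $M-1$. Hence the whole run is explored.

Let $\kappa_j$ be the largest possible cost of $\mathrm{Explore}(j,\cdot)$. We claim that, with $K=2\cdot10^5$,

$$\kappa_j\le K\,2^{q-j}\,t_j\qquad(j\le q).$$

This is clear for $j=1$. Since $(d_j)$ is nonincreasing, enumeration is used on an initial range of indices. In that range $t_j=M^{j-1}$ and $\kappa_j\le1+M+\dots+M^{j-1}\le2t_j$.

At a branching index, $t_j=t_{j-1}d_{j-1}=s(d_{j-1},\delta)$. By (1), the estimate costs at most

$$384\cdot64\cdot2^{q-j+2}t_j+1\le10^5\,2^{q-j}t_j.$$

By (2), the list has at most $\lceil d_{j-1}/8\rceil\le d_{j-1}/4$ entries. Therefore

$$\kappa_j\le10^5\,2^{q-j}t_j+\frac{d_{j-1}}4\,K\,2^{q-j+1}t_{j-1}=K\,2^{q-j}t_j,$$

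which proves the claim.

Each of the $m$ rounding steps lists at most one integer and costs at most $769\,s(1,\delta/m)$. Adding these costs to $\kappa_q\le Kt_r$ finishes the proof. ∎

Exhaustive search costs at most $S$, so the upper bound of Theorem 2.1 follows.

## 3 Tightness against all algorithms

### 3.1 Choice of the noise

In the uncorrelated case we may assume that $\delta=1/8$. To see this, put $\sigma'^2=\sigma^2/(8\delta)$. The quantity $\Phi$ is the same for $(\sigma,\delta)$ and for $(\sigma',1/8)$. Let $\xi'$ be uncorrelated noise of variance at most $\sigma'^2$, and let $J$ be one independent Bernoulli variable of mean $8\delta$. Then $J\xi'$ is uncorrelated noise of variance at most $\sigma^2$. An algorithm that fails with probability at most $\delta$ under $J\xi'$ fails with probability at most $1/8$ under $\xi'$.

The *reference noise* is i.i.d. with a symmetric density $\varphi$. In the Gaussian and uncorrelated cases, $\varphi$ is the density of $\mathcal N(0,\sigma^2)$. In the independent case it is the Student density $\varphi(u)\propto(\sigma^2+u^2)^{-2}$, whose variance is $\sigma^2$. In all three cases the Kullback–Leibler divergence satisfies

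$$\mathrm{KL}\bigl(\varphi\,\|\,\varphi(\cdot\pm d)\bigr)\le\frac{2\ell}{s(d,\delta)}\qquad(d>0).\tag{3}$$

For the Gaussian density, the left side equals $d^2/(2\sigma^2)$. For the Student density, Jensen's inequality and symmetry bound it by

$$2\ln\mathbb E\,\frac{\sigma^2+(u\pm d)^2}{\sigma^2+u^2}\le2\ln(1+d^2/\sigma^2).$$

We also use a standard consequence of the data processing inequality. For every event $E$,

$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{4}$$

### 3.2 Hiding the optimum

**Definition 3.1.** Let $X$ be finite and $Z\subseteq X$. A family $(f_z)_{z\in Z}$ of nonnegative functions on $X$, with values in the codomain, is *$t$-hidden* if the following conditions hold.

- $|Z|\ge t$.
- Each $z\in Z$ is the unique maximizer of $f_z$, and $f_z(z)\ge2$.
- For every $x\in X$, with the convention $1/s(0,\delta)=0$,

$$\frac1{|Z|}\sum_{z\in Z\setminus\{x\}}\frac1{s(f_z(x),\delta)}\le\frac4t.\tag{5}$$

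**Lemma 3.2.** *Let $X\subseteq D$ carry a $t$-hidden family and the reference noise. Fix the objective outside $X$, and let the noise outside $X$ be independent of the noise on $X$. Consider an algorithm with a finite budget. Suppose that, when the objective is zero on $X$, it makes at most $t/32$ evaluations in $X$ with probability at least $3/4$. Then for some $z\in Z$, when the objective equals $f_z$ on $X$, it misses $z$ with probability greater than $\delta$.*

*Proof.* Draw $z$ uniformly from $Z$. Interrupt the algorithm just before its number of evaluations in $X$ would exceed $t/32$.

Let $P$ be the joint law of $z$ and the interrupted run when the objective is zero on $X$. Let $Q$ be their joint law when the objective on $X$ is $f_z$, with the value at $z$ replaced by $0$. This replacement does not affect the run until $z$ has been evaluated.

Under $P$, the run is independent of $z$. The chain rule for the divergence, with (3) and (5), gives

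$$\mathrm{KL}(P\|Q)\le\frac t{32}\cdot2\ell\cdot\frac4t=\frac\ell4.$$

Let $E$ be the event that the run ends without interruption and without evaluating $z$. Then $P(E)\ge3/4-1/32>2/3$. If the conclusion were false, we would have $Q(E)\le\delta$. Then (4) would give $\mathrm{KL}(P\|Q)\ge2\ell/3-\ln2\ge\ell/3$, a contradiction. ∎

**Lemma 3.3.**

*(i) For $1\le t\le t_q$, there is a $t$-hidden family on at most $8t$ points with noise-free runtime at most $q$.*

*(ii) For $1\le t\le\max\{1,m\}\,t_q$, there is a $t$-hidden family on at most $18t$ points with noise-free runtime at most $r$.*

*Proof.* (i) For $t=1$, take one point of value $2$. Otherwise choose $k\le q$ with $t_{k-1}<t\le t_k$. Put

$$b_j=t_{j+1}/t_j\quad(j\le k-2),\qquad b_{k-1}=t/t_{k-1},\qquad B_j=\lceil b_j\rceil.$$

Then $2\le B_j\le\min\{M,2d_j\}$.

Let $X$ be a tree whose root has rank $k$. Each node of rank $j+1\ge2$ has $B_j$ children of rank $j$, labelled $0,\dots,B_j-1$. Let $Z$ be the set of leaves, which are the nodes of rank $1$.

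For a proper ancestor $x$ of $z$, let $f_z(x)$ be the label of the child of $x$ that leads to $z$. Put $f_z(z)=\max_jB_j$, and let $f_z$ vanish elsewhere. Following the labels from the root hits $z$ in $k$ evaluations.

There are at least $t/t_j$ nodes of rank $j$. In particular $|Z|\ge t$. A node $x$ of rank $j+1\ge2$ lies above a fraction at most $t_{j+1}/t$ of the leaves. For such a leaf $z$, either $f_z(x)=0$ or, by (1),

$$s(f_z(x),\delta)\ge s(2d_j,\delta)\ge t_jd_j/4\ge t_{j+1}/4.$$

This proves (5) for internal nodes. For a leaf $x$, the sum in (5) is zero.

It remains to count the points. We have $B_j/b_j\le1+1/d_j$ for $j\le k-2$, and $B_{k-1}/b_{k-1}\le2$. By (2), $\sum_{j<h}1/d_j<\ln2$. Hence $|Z|\le4t$ and $|X|\le2|Z|\le8t$.

(ii) By (i) we may assume that $t>t_q$. Let $a=\lceil t/t_q\rceil\le m$. Take $a$ disjoint copies of the $t_q$-hidden family from (i), together with new points $v_1,\dots,v_a$. For $z$ in the $i$-th copy, extend $f_z$ by the value $1$ at $v_i$ and by zero elsewhere.

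Reading the points $v_i$ and then descending the indicated tree takes at most $a+q\le r$ evaluations. The left side of (5) is at most $4/(at_q)$ at a point of a copy. At $v_i$ it equals $1/(aV)\le1/(at_q)$. The new family is therefore $t$-hidden, and it uses at most $9at_q\le18t$ points. ∎

**Theorem 3.4.** $T^*\ge c\min\{S,\ \max\{1,m\}\,t_q\}$.

*Proof.* Put $t=\min\{S/18,\max\{1,m\}t_q\}$. If $t<1$, use $T^*\ge1$. Otherwise, Lemma 3.2 with $X=D$ shows that the admissible family of Lemma 3.3(ii) has noisy runtime greater than $t/32$. ∎

This proves Theorem 2.1 when $m=0$. For $m\ge1$ it gives $T^*\ge c\min\{S,mV\}$.

### 3.3 Long runs

Put $\omega(k)=k\ln k$ in the Gaussian and independent cases, and $\omega(k)=k^2$ in the uncorrelated case. Recall that $\delta=1/8$ in the last case. In each case,

$$m\,s(1,\delta/m)\le mV+8\sigma^2\omega(m).\tag{6}$$

It remains to account for the term $\sigma^2\omega(m)$. We first show that a small multiple of this budget leaves a string of bits very uncertain. We then use that string as the address of a hidden family.

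Let the points $v_1,\dots,v_k$ carry independent uniform bits $\theta=(\theta_1,\dots,\theta_k)$. Give the algorithm the budget

$$T=2^{-19}\sigma^2\omega(k).$$

For an integer $n$ chosen below, we help the algorithm in two ways. It receives for free the collection $Y$ of the first $n$ evaluations of every $v_i$. It is also told $\theta_i$ if it evaluates $v_i$ more than $n$ times, in which case we say that bit $i$ is *opened*. At most $T/n$ bits are opened.

In both constructions below, the noise is independent between points, and noise variables with index greater than $n$ are independent of everything else. The bits are therefore independent given $Y$. Let $\rho$ record the opened bits and their values. Given everything that the algorithm has seen, $\theta$ has the law $\pi=\pi_{Y,\rho}$ obtained by conditioning on $Y$ and fixing the opened bits.

Put $\eta=e^{-\sqrt k/4}$ in the Gaussian and independent cases, and $\eta=(64/k)^3$ in the uncorrelated case.

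**Lemma 3.5.** *For $k$ larger than an absolute constant, there are an integer $n$ and a noise in the class such that every algorithm with budget $T$ satisfies $\Pr(\pi(\theta)>\eta)\le1/8$.*

*Proof. Gaussian and independent cases.* Use the reference noise and $n=\lceil4T/k\rceil$. At most $k/4$ bits are opened.

Let $\Lambda_i$ be the log-likelihood ratio of the true value of $\theta_i$ against the other value, computed from the first $n$ evaluations of $v_i$. Put $a=\frac12\ln k$. Under the other value, the event $\{\Lambda_i>a\}$ has probability at most $e^{-a}$. By (3), the divergence per evaluation is at most $2\ell/V\le2/\sigma^2$. So (4) gives, for large $k$,

$$\Pr(\Lambda_i>a)\le\frac{2n/\sigma^2+\ln2}{a}\le2^{-15}+\frac6{\ln k}\le\frac1{32}.$$

By Markov's inequality, with probability at least $7/8$ at most $k/4$ indices have $\Lambda_i>a$. On that event, at least $k/2$ bits are unopened and have $\Lambda_i\le a$. The true value of each such bit has posterior probability at most $\sqrt k/(1+\sqrt k)\le e^{-1/(2\sqrt k)}$. Multiplying these bounds gives $\pi(\theta)\le\eta$.

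*Uncorrelated case.* Let $k\ge128$, $n=\lfloor\sigma^2k/32\rfloor$ and $p=\sigma^2/(2n)$. Then $16/k\le p\le32/k\le1/4$.

Take independent variables $\gamma_{i,l}\sim\mathcal N(0,\sigma^2)$. Take also independent variables $\alpha_i$ equal to $-1,0,1$ with probabilities $p,1-2p,p$. Let $\bar\gamma_i$ be the mean of $\gamma_{i,1},\dots,\gamma_{i,n}$, and set

$$\xi_{v_i,l}=\gamma_{i,l}-\bar\gamma_i+\alpha_i\quad(l\le n),\qquad\qquad\xi_{v_i,l}=\gamma_{i,l}\quad(l>n).$$

Each of the first $n$ variables has variance $\sigma^2-\sigma^2/n+2p=\sigma^2$. Any two of them have covariance $-\sigma^2/n+2p=0$. So this noise belongs to the class.

The first $n$ evaluations of $v_i$ have mean $y_i=\theta_i+\alpha_i$, and their deviations from this mean are independent of $(\theta,\alpha)$. Call bit $i$ *deceptive* if $y_i=1-\theta_i$. Given $Y$, a bit is deceptive with probability $p/(1-p)\le2p$ if $y_i\in\{0,1\}$, and with probability $0$ otherwise.

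Each newly opened bit is thus deceptive with conditional probability at most $2p$. The probability of ever opening a deceptive bit is at most

$$2pT/n=4p^2T/\sigma^2\le2^{-7}.$$

On the other hand, the number of deceptive bits is binomial with mean $kp\ge16$. By the Chernoff bound, it is at least $3$ with probability at least $15/16$. Hence, with probability at least $7/8$, three deceptive bits remain unopened. Each contributes a factor at most $2p\le64/k$ to $\pi(\theta)$. ∎

**Theorem 3.6.** *If $m\ge1$, then $T^*\ge c\min\{S,\sigma^2\omega(m)\}$.*

*Proof.* Let $k_0$ be a sufficiently large absolute constant, and let $k_0\le k\le m$. Put $W=\lceil\omega(k)\rceil$ and $t=\max\{1,\sigma^2/512\}$. Since $q=h$ and $V\ge\sigma^2$, we have $t\le t_q$.

*The family.* Take the points $v_1,\dots,v_k$ and disjoint copies $X_1,\dots,X_W$ of the $t$-hidden family of Lemma 3.3(i). Put the noise of Lemma 3.5 on the points $v_i$, and independent reference noise on the copies.

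Given a map $H:\{0,1\}^k\to\{1,\dots,W\}$, let $g_{\theta,z}$ equal $\theta_i$ at $v_i$, equal $f_z$ on $X_{H(\theta)}$, and vanish elsewhere. This family has noise-free runtime at most $k+q\le r$. It uses at most $k+8tW\le17\sigma^2\omega(k)$ points.

*Choice of $H$.* Let $H$ be uniformly random. Fix $Y$, a partial assignment $\rho$ consistent with $Y$, and a set $A\subseteq\{1,\dots,W\}$ with $|A|\le W/32$. Consider

$$R(Y,\rho,A)=\sum_{\theta':\ \pi_{Y,\rho}(\theta')\le\eta}\pi_{Y,\rho}(\theta')\,\mathbf 1\{H(\theta')\in A\}.$$

The summands are independent, the mean of the sum is at most $1/32$, and the squared weights sum to at most $\eta$. Hoeffding's inequality gives

$$\Pr_H(R>1/16)\le e^{-1/(512\eta)}.$$

There are at most $3^k2^W$ pairs $(\rho,A)$. In all three cases $\eta\,(k+W)\to0$ as $k\to\infty$. So for $k\ge k_0$ and each $Y$, the probability that some pair has $R>1/16$ is at most $1/16$.

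The law of $Y$ does not depend on $H$. By Fubini's theorem we can therefore fix $H$ such that, outside a set of $Y$ of probability at most $1/16$, all pairs satisfy $R\le1/16$.

*The lower bound.* Take any algorithm with budget $T$. It may depend on $H$. Run it with uniform bits $\theta$ and with the objective equal to zero on all the copies. Let $A$ be the set of copies that receive more than $t/32$ evaluations. Then

$$|A|\le32T/t\le2^{14}\cdot2^{-19}\omega(k)\le W/32.$$

The set $A$ is determined by the run, and given the run $\theta$ has law $\pi_{Y,\rho}$. Lemma 3.5 and the choice of $H$ give

$$\Pr(H(\theta)\in A)\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14.$$

So for some fixed $\theta$, the copy $X_{H(\theta)}$ receives at most $t/32$ evaluations with probability at least $3/4$. By Lemma 3.2, the algorithm misses the maximizer of some $g_{\theta,z}$ with probability greater than $\delta$. Hence $T^*>2^{-19}\sigma^2\omega(k)$ whenever $17\sigma^2\omega(k)\le S$.

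*Choice of $k$.* Take the largest $k\in[k_0,m]$ with $17\sigma^2\omega(k)\le S$. Either $k=m$, or $S<17\sigma^2\omega(k+1)\le68\sigma^2\omega(k)$. In both cases the theorem follows. If no such $k$ exists, then $\min\{S,\sigma^2\omega(m)\}\le C\min\{S,V\}$, and Theorem 3.4 suffices. ∎

Theorems 3.4 and 3.6, together with (6) and Lemma 2.2, give the lower bound of Theorem 2.1. ∎

## 4 Discussion

### 4.1 Consequences

**Corollary 4.1 (Short runs).** *Let $M=S=\infty$. For Gaussian or uncorrelated noise and $r\le\log_{3/2}\ln V$,*

$$T^*=\Theta\bigl(V^{1-(2/3)^{r-1}}\bigr).$$

*For fixed $\delta$ and $r\le\log_{3/2}\ln\sigma$, all three classes have $T^*=\Theta(\sigma^{2-2(2/3)^{r-1}})$, with constants depending only on $\delta$.*

*Proof.* In the two named classes $s(d,\delta)=V/d^2$, so $t_{j+1}=(Vt_j^2)^{1/3}$. Hence $t_j=V^{1-(2/3)^{j-1}}$ and $h=\log_{3/2}\ln V+O(1)$. In the stated range $m=O(1)$, and $m\ge1$ implies $t_r\ge V/512$. So $\Phi=\Theta(t_r)$. The independent class lies between the other two. ∎

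For $r=2,3,4$ the orders are $\sigma^{2/3}$, $\sigma^{10/9}$ and $\sigma^{38/27}$.

**Corollary 4.2 (Long runs).** *Let $r\ge2h$, which holds in particular if $r\ge2\log_2V$. For all $M\ge2$ and all $S$,*

$$T^*=\begin{cases}\Theta\bigl(\min\{S,\ \sigma^2r\ln(r/\delta)\}\bigr)&\text{for Gaussian or independent noise,}\\[2pt]\Theta\bigl(\min\{S,\ \sigma^2r^2/\delta\}\bigr)&\text{for uncorrelated noise.}\end{cases}$$

*Proof.* Here $r/2\le m\le r$ and $t_r\le V$. Apply Theorem 2.1 and (1). ∎

For long runs, then, the Gaussian bound of [1] is optimal in the worst case, even with only three fitness values. Its quadratic bound is optimal once independence is weakened to zero correlation. In both cases the only worst-case improvement is exhaustive search, which is what happens in the needle-in-the-haystack example of [1].

The quadratic cost comes from dependence. For $\delta=1/8$, each noise variable in our construction is a Gaussian variable plus a variable bounded by $1$. Heavy tails have a cost of their own in a different regime.

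**Corollary 4.3 (High confidence).** *Let $\sigma=1$ and $M=S=\infty$, fix $r\ge2$, and let $\delta\to0$. Then $T^*=\Theta(\ell^{1-(2/3)^{r-1}})$ for Gaussian noise, while $T^*=\Theta(\ell/\ln^{(r-1)}\ell)$ for independent noise. Here $\ln^{(r-1)}$ is the logarithm iterated $r-1$ times.*

*Proof.* The Gaussian rate follows from Corollary 4.1. For independent noise, put $u_j=\ell/t_j$. Then $d_j\ln(1+d_j^2)=u_j$, and $u_{j+1}=\ln(1+d_j^2)\sim2\ln u_j$ as $u_j\to\infty$. Since $u_1=\ell$, we get $u_r\sim2\ln^{(r-1)}\ell$. Thus $t_r/V\to0$, so eventually $m=0$ and $\Phi=t_r$. ∎

**Table 1.** Order of the worst-case noisy runtime. The first row gives the known upper bounds. The other rows are tight. We write $\beta=1-(2/3)^{r-1}$.

| Regime | Gaussian | Independent | Uncorrelated |
|---|---|---|---|
| Resampling [1, 10] | $\sigma^2r\ln(r/\delta)$ | $\sigma^2r\ln(r/\delta)$ | $\sigma^2r^2/\delta$ |
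| $\delta$ fixed, $r\le\log_{3/2}\ln\sigma$, $M=S=\infty$ | $\sigma^{2\beta}$ | $\sigma^{2\beta}$ | $\sigma^{2\beta}$ |
| $\sigma=1$, $r\ge2$ fixed, $\delta\to0$, $M=S=\infty$ | $\ell^{\beta}$ | $\ell/\ln^{(r-1)}\ell$ | $\delta^{-\beta}$ |
| $r\ge2h$, any $M$ and $S$ | $\min\{S,\sigma^2r\ln(r/\delta)\}$ | $\min\{S,\sigma^2r\ln(r/\delta)\}$ | $\min\{S,\sigma^2r^2/\delta\}$ |

### 4.2 Randomized optimizers and the anytime case

Suppose that Opt is randomized and succeeds within $r$ evaluations with probability at least $1-\delta'$. Fix its random choices and apply Theorem 2.4. List-Opt then succeeds with probability at least $(1-\delta')(1-\delta)$, at the same cost.

The runtime $r$ need not be known. In stage $i=0,1,\dots$, run List-Opt with the largest horizon whose bound in Theorem 2.4 is at most $2^i$, if there is one. The first stage whose budget covers the bound for the true $r$ uses a horizon of at least $r$. Only that stage has to succeed, so the risk is still $\delta$ and the cost grows by a factor of at most $4$.

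### 4.3 Scope

The lower bounds also apply, up to one evaluation, when the algorithm must output the optimum, since it could evaluate its output. The savings for short runs do not carry over to that criterion, because List-Opt does not identify its successful branch. They are relevant when an optimal point is recognized by some test other than its noisy fitness.

The lower bounds concern the worst admissible family. They do not imply that a particular benchmark, such as OneMax, requires the same overhead.

## 5 Conclusion

For $\sigma\ge1$ and $\delta\le1/8$, we have determined the worst-case first hitting time of noisy optimization over integer codomains up to absolute constants. An optimal algorithm resamples and rounds in all but the last $h$ steps, and branches over lists of values in those steps. It uses exhaustive search when the domain is small. Under Gaussian noise and with an unrestricted codomain, $h=\log_{3/2}\ln(\sigma^2\ln(1/\delta))+O(1)$.

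**Further work.** We have not determined the leading constants or treated $\sigma<1$. It would also be natural to study $k$-wise independent noise, which lies between the logarithmic and quadratic cases of Corollary 4.2.
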